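# A Short Proof of Zhao's Formula for the Legendre–Fenchel Conjugate of a Convex Product of Two Positive-Definite Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering a question of Hiriart-Urruty, Zhao showed that if the product of two positive-definite quadratic forms is convex, then its Legendre–Fenchel conjugate at a nonzero point can be evaluated from any root of a certain univariate equation. We prove this theorem by writing the product as a difference of two squares. Zhao's expression is the conjugate of the first square, and his equation says that the second square vanishes at the corresponding maximizer. No nonlinear system is solved, and the only computation is a completion of squares. Without convexity, a case treated earlier by Xia, the same argument gives the conjugate as the maximum of Zhao's expression over its parameter. It also shows that the product is convex if and only if the root is unique at every nonzero point.

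**Key words.** Legendre–Fenchel conjugate, quadratic form, positive definite matrix, arithmetic–geometric mean inequality

**AMS subject classifications.** 15A63, 26B25, 90C25.

## 1. Introduction

The Legendre–Fenchel conjugate, or simply the conjugate, of $h:R^n\to R$ is the function

$$h^*(x)=\sup_{y\in R^n}\left(x^Ty-h(y)\right).$$

It underlies the duality theory of convex optimization [3], where it is useful to have $h^*$ in closed form. The standard example is the quadratic form $q_A(y)=\frac12y^TAy$ of a positive definite matrix $A$, whose conjugate is $q_{A^{-1}}$. Consider now the product

$$f(y)=q_A(y)\,q_B(y) \tag{1.1}$$

of two such forms. Hiriart-Urruty ([1], Problem 11) asked for a formula for $f^*$.

The first answer is due to Zhao [7]. For fixed $x\ne0$ and for $\alpha>0$, set

$$p(\alpha)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3}, \tag{1.2}$$

$$g(\alpha)=\alpha-\frac{x^T(A+\alpha B)^{-1}A(A+\alpha B)^{-1}x}{x^T(A+\alpha B)^{-1}B(A+\alpha B)^{-1}x}. \tag{1.3}$$

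His main result ([7], Theorem 3.6) is the following: *if $f$ is convex, then $f^*$ is finite, $f^*(0)=0$, and for $x\neq0$ the function $g$ has a root and $f^*(x)=p(\alpha)$ at every root $\alpha$.* The proof in [7] rests on four lemmas and a corollary. It splits $x$ into two vectors, one for each term of $\nabla f$, solves a coupled nonlinear system for them by inverting a $2n\times2n$ block matrix, and then eliminates them from the resulting expression.

Zhao [8] went on to study products of finitely many forms, for which the computation of the conjugate leads to a system of equations. Lin and Sinnamon [2] determined exactly when (1.1) is convex. The later work closest to ours is the note of Xia [4], which answers Hiriart-Urruty's question without assuming convexity. We know [4] and [8] through their abstracts only. We therefore make no line-by-line comparison with their proofs, and we claim no priority for the nonconvex case.

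The aim of this paper is to derive Zhao's theorem, at full strength, from the identity

$$4ab=(a+b)^2-(a-b)^2,\qquad a=q_A(y),\quad b=\alpha q_B(y). \tag{1.4}$$

Here $a+b$ is a single positive-definite quadratic form, so the problem for two forms is reduced to the problem for one. The ingredients are classical. The conjugate of a power of one quadratic form is in [3, Section 15], and we reprove the case that we need. Bounding a product of quadratic forms by the arithmetic–geometric mean inequality with a free weight is a familiar route to Kantorovich's inequality (see [5, Section 2.7] and [6, Section 3]). Our point is that this device accounts for both (1.2) and (1.3).

Section 2 contains the complete proof, which uses none of the cited results. Section 3, which is not needed for that proof, applies the same idea to the uniqueness of the root. A short conclusion follows.

*Notation:* $M\succ0$ means that $M$ is a real symmetric positive definite $n\times n$ matrix. For such a matrix, $q_M(y)=\frac12y^TMy$ and $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$. The functions $f$, $p$ and $g$ are always those of (1.1)–(1.3). A *root at $x$* is a number $\alpha>0$ with $g(\alpha)=0$. Since the quotient in (1.3) is positive wherever it is defined, no real root is lost by requiring $\alpha>0$.

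## 2. The formula for the conjugate

Fix $A,B\succ0$ and $x\neq0$. We compare the function whose supremum is $f^*(x)$ with a family of functions that involve only one quadratic form each:

$$\varphi(y)=x^Ty-f(y),\qquad \varphi_\alpha(y)=x^Ty-\frac{q_{A+\alpha B}(y)^2}{4\alpha}\quad(\alpha>0).$$

**Lemma 2.1.** *For every $\alpha>0$, the maximum of $\varphi_\alpha$ over $R^n$ is $p(\alpha)$. It is attained at exactly one point $y_\alpha$, namely*

$$y_\alpha=\frac1s(A+\alpha B)^{-1}x,\qquad\text{where}\quad s=\left(\frac{x^T(A+\alpha B)^{-1}x}{4\alpha}\right)^{1/3}. \tag{2.1}$$

*Proof.* Write $q=q_{A+\alpha B}$. By (2.1), $q(y_\alpha)=2\alpha s$ and $p(\alpha)=3\alpha s^2$. Adding the two expansions

$$\begin{aligned}
s\,q(y-y_\alpha)&=s\,q(y)-x^Ty+2\alpha s^2,\\
\frac{(q(y)-2\alpha s)^2}{4\alpha}&=\frac{q(y)^2}{4\alpha}-s\,q(y)+\alpha s^2
\end{aligned}$$

gives $p(\alpha)-\varphi_\alpha(y)$ on the right. Both left-hand sides are nonnegative and vanish at $y_\alpha$, and the first vanishes nowhere else. □

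We can now prove the main result. Part (ii) is Zhao's formula. Part (i) supplies the root, and covers the nonconvex case at the same time.

**Theorem 2.2.** *Let $A,B\succ0$. Then $f^*$ is finite on $R^n$ and $f^*(0)=0$. For each $x\ne0$, the following hold.*

(i) *There is a root $\alpha$ at $x$ such that $f^*(x)=p(\alpha)=\max_{\beta>0}p(\beta)$.*

(ii) *If $f$ is convex, then every root $\alpha$ at $x$ satisfies*

$$f^*(x)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3}.$$

*Proof.* Since $f\ge0=f(0)$, we have $f^*(0)=0$. Let $x\neq0$. By (1.4),

$$\varphi(y)=\varphi_\alpha(y)+\frac{\big(q_A(y)-\alpha q_B(y)\big)^2}{4\alpha}\qquad(y\in R^n,\ \alpha>0). \tag{2.2}$$

As $y_\alpha$ is a nonzero multiple of $(A+\alpha B)^{-1}x$, definition (1.3) reads

$$g(\alpha)=\alpha-q_A(y_\alpha)/q_B(y_\alpha). \tag{2.3}$$

Thus *$\alpha$ is a root if and only if the square in (2.2) vanishes at $y_\alpha$.*

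(i) By (2.2) and Lemma 2.1, $f^*(x)\ge p(\beta)>0$ for all $\beta>0$. Since $f(y)\ge\frac14\lambda_{\min}(A)\lambda_{\min}(B)\|y\|^4$, we have $\varphi(y)\to-\infty$ as $\|y\|\to\infty$. Hence $f^*(x)$ is finite and equals $\varphi(\bar y)$ for some $\bar y$, and $\bar y\ne0$ because $\varphi(0)=0$. Take $\alpha=q_A(\bar y)/q_B(\bar y)$. The square in (2.2) then vanishes at $\bar y$, so

$$p(\alpha)\le f^*(x)=\varphi(\bar y)=\varphi_\alpha(\bar y)\le p(\alpha).$$

Equality holds throughout. By Lemma 2.1, $\bar y=y_\alpha$, and so $\alpha$ is a root.

(ii) Let $\alpha$ be any root. The square in (2.2) vanishes at $y_\alpha$, and hence so does its gradient. Since $y_\alpha$ maximizes $\varphi_\alpha$, it follows that $\varphi(y_\alpha)=p(\alpha)$ and $\nabla\varphi(y_\alpha)=0$. If $f$ is convex, then $\varphi$ is concave, and its stationary point $y_\alpha$ is a global maximizer. Therefore $f^*(x)=p(\alpha)$. □

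**Remark 2.3.** The last step, that a stationary point of a concave function is a maximizer, is also used in [7]. The saving lies in finding that point and its value. The gradient of $f$ is never computed here, and the system $\nabla f(y)=x$ is never solved. The value $p(\alpha)$ is obtained for all $\alpha>0$ at once, without using the equation $g(\alpha)=0$, so nothing has to be eliminated afterwards.

## 3. Convexity and uniqueness of the root

Zhao ([7], Theorem 4.2) proved that the root is unique when $\kappa(B^{-1/2}AB^{-1/2})<3+2\sqrt3$, by estimating $g'$. The argument of Section 2 gives an exact criterion. It also shows that the convexity assumption in Theorem 2.2(ii) cannot be weakened if the conclusion is to hold at every $x\ne0$.

**Theorem 3.1.** *For $A,B\succ0$, the following statements are equivalent.*

(a) *$f$ is convex.*

(b) *At every $x\ne0$ there is exactly one root.*

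(c) *At every $x\neq0$, each root $\alpha$ satisfies $f^*(x)=p(\alpha)$.*

*Proof.* (a) ⇒ (b). A root exists by Theorem 2.2(i). Let $\alpha$ and $\beta$ be roots. By the proof of Theorem 2.2(ii), both $y_\alpha$ and $y_\beta$ maximize the concave function $\varphi$, which is therefore constant on the segment between them. If $y_\alpha\ne y_\beta$, then the polynomial $\varphi$ is constant on a whole line. This is impossible, since $\varphi(y)\to-\infty$ as $\|y\|\to\infty$. Hence $y_\alpha=y_\beta$, and (2.3) gives $\alpha=\beta$.

(b) ⇒ (c). The only root is the one provided by Theorem 2.2(i).

(c) ⇒ (a). Given $y\ne0$, put

$$\alpha=q_A(y)/q_B(y),\qquad x=q_B(y)(A+\alpha B)y\neq0.$$

Then $x^T(A+\alpha B)^{-1}x=4\alpha q_B(y)^3$, so for this $x$ formula (2.1) gives $s=q_B(y)$ and $y_\alpha=y$. By (2.3), $\alpha$ is a root at $x$. From (c) and (2.2) we obtain $f^*(x)=p(\alpha)=\varphi(y)$, which means that

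$$f(v)\ge f(y)+x^T(v-y)\qquad\text{for all }v\in R^n.$$

For $y=0$ the same inequality holds with $x=0$. Thus $f$ is a pointwise supremum of affine functions, and so it is convex. □

Lin and Sinnamon [2] proved that, for $A,B\succ0$, the product $q_Aq_B$ is convex if and only if $\kappa(B^{-1/2}AB^{-1/2})\le17+12\sqrt2$. Their theorem, which we use only here, turns Theorem 3.1 into a condition on the matrices.

**Corollary 3.2.** *Let $A,B\succ0$. The root is unique at every $x\neq0$ if and only if*

$$\kappa(B^{-1/2}AB^{-1/2})\le17+12\sqrt2.$$

## Conclusions

The product of two positive-definite quadratic forms is the lower envelope of the squares $q_{A+\alpha B}^2/(4\alpha)$, $\alpha>0$, and Zhao's expression $p(\alpha)$ is the conjugate of one such square (Lemma 2.1). The equation $g(\alpha)=0$ says that this square touches the product at the maximizer $y_\alpha$. At each $x\ne0$, some root therefore gives $f^*(x)$, and every root does so when the product is convex (Theorem 2.2). Convexity is moreover equivalent to the uniqueness of the root at every nonzero point (Theorem 3.1).
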